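\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\fG}{\mathfrak G}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fM}{\mathfrak M}
\newcommand{\ii}{\mathrm i}

\title{Limit Experiments and Asymptotic Sufficiency\\ for Unentangled Quantum Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
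\maketitle

\begin{abstract}
A measurement is sufficient relative to a class if classical post-processing of its outcome reproduces every other member of the class. We develop the asymptotic form of this notion for unentangled measurements on $n$ copies of a faithful finite-dimensional state.

We first determine all local limit experiments of separable measurements. They are exactly the randomizations of Gaussian partitions of unity whose information matrices are attainable on one copy. We deduce that the separable, LOCC and sequential classes each contain an asymptotically sufficient measurement if and only if the symmetric logarithmic derivatives commute with one another at every parameter value. The states themselves need not commute.

For mean square error, adaptive and separable measurements are known to be equally good to first order. We show that this fails for general decision problems. Near every faithful state, in every dimension $d\ge2$, there is a finite decision problem in which separable measurements outperform all LOCC protocols, even when the latter receive a constant fraction more copies. For suitable testing problems in arbitrarily large dimension $d$, LOCC protocols need more than $d^{1/50}$ times as many copies.
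\end{abstract}

\tableofcontents

\section{Introduction}

Measuring a quantum model $\{\rho_\theta:\theta\in\Theta\}$ with a positive operator-valued measure (POVM) $M$ produces a classical experiment $\cE_M=\{P^M_\theta:\theta\in\Theta\}$. Lahiry \cite{L} calls $M$ \emph{quantum-to-classically sufficient} relative to a class $\fM$ if $\cE_M$ Blackwell-dominates $\cE_N$ for all $N\in\fM$. Such a measurement can be performed before the loss function is known. He finds sufficient measurements for two classes defined by symmetry, and asks for existence and nonexistence criteria for separable, local and sequential measurements. He also proposes an asymptotic version: $M_n\in\fM_n$ is \emph{asymptotically sufficient} if
\begin{equation}\label{eq:AS}
\sup_{N\in\fM_n}\ \inf_K\ \sup_{\theta\in\Theta}\|KP^{M_n}_\theta-P^N_\theta\|_{\TV}\longrightarrow0,
\end{equation}
where $K$ ranges over Markov kernels.

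We answer the existence question, in this asymptotic form, for independent copies of a faithful state. To do so one must know which classical experiments unentangled measurements can produce. For unrestricted measurements, the corresponding description comes from quantum local asymptotic normality (q-LAN). The channels used there act jointly on the copies and do not respect separability, so a different limit theory is needed.

\subsection{Main contributions}

Our first result is a representation theorem (Theorem~\ref{thm:rep}). Fix a faithful state $\rho$ and perturb it at scale $n^{-1/2}$ in a direction $h$. Every separable measurement is asymptotically a randomization of an experiment with likelihood ratios
\[
\exp\bigl(h\cdot S-\tfrac12h^\top Vh\bigr),
\]
where the random matrix $V$ is bounded by the Fisher information of some single-copy measurement. The main point is the converse: \emph{every} such experiment is a limit of separable measurements. The proof turns a scalar identity among Gaussian functions into an exact resolution of the identity by product operators.

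The second result is the existence criterion (Theorem~\ref{thm:suff}). For any class between the two-stage and the separable measurements, \eqref{eq:AS} can be achieved if and only if the symmetric logarithmic derivatives (SLDs) commute at each $\theta$. Every regular one-parameter model therefore has an asymptotically sufficient sequential measurement, although no symmetry is present.

The third result concerns local operations and classical communication (LOCC). In the limit of an LOCC protocol, $S$ is the endpoint of a continuous martingale and $V$ is its quadratic variation. We construct Gaussian partitions of unity that no such martingale can reproduce. This gives a first-order gap between LOCC and separable measurements at every faithful state, already for qubits (Theorem~\ref{thm:gap}). The gap in sample size can grow polynomially with the dimension (Theorem~\ref{thm:poly}).

\subsection{Relation to existing notions and literature}

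The asymptotic theory of unentangled measurements has mainly concerned quadratic risk. Gill and Massar \cite{GM} bounded the Fisher information of separable measurements. Two-stage schemes attain the optimal single-copy bound \cite{HM,BG,GM}, and for such risks adaptive and separable measurements agree to first order; see \cite{H,Bagan}. Karmakar, Lahiry and Yamagata \cite{KLY} recently obtained efficient two-stage tests of scalar functionals. The role of commuting SLDs in attaining the quantum Fisher information on one copy is also well known, and Lemma~\ref{lem:sld} is the argument of Braunstein and Caves \cite{BC}. These results concern particular risks, whereas \eqref{eq:AS} concerns all bounded losses at once. Theorem~\ref{thm:gap} shows that the distinction matters.

For unrestricted measurements, see the q-LAN theorem of Kahn and Gu\c t\u a \cite{KG} and the representation theorem of Fujiwara and Yamagata \cite{FY}. Theorem~\ref{thm:rep} is a counterpart for the separable class. Its limits are the locally asymptotically quadratic experiments of classical statistics \cite{LY}, and our gluing of local kernels by a preliminary estimator follows Le Cam. Martingale limits are familiar from time series and adaptive sampling \cite{J,HP}.

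Bennett et al.\ \cite{Ben} discovered that separable measurements can be stronger than LOCC, and Chitambar and Hsieh \cite{CH} gave an example with two identical copies. To our knowledge, no first-order gap was known when the parties are the $n$ identical copies and $n\to\infty$. Our polynomial gap uses the separation between subcube partitions and decision trees of Kothari, Racicot-Desloges and Santha \cite{KRS}. We transfer it to martingales by a simulation modeled on query-to-communication lifting \cite{GPW}.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} introduces scores, measurement classes and quadratic experiments. Section~\ref{sec:limits} describes the limit experiments, Section~\ref{sec:suff} treats sufficiency, and Section~\ref{sec:gap} compares LOCC with separable measurements. Section~\ref{sec:disc} lists remaining questions. The longer proofs are in the appendices.

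\subsection{Notation}

For experiments $\cE=(P_h)$ and $\cE'=(P'_h)$ on standard Borel spaces, put
\[
\delta_H(\cE,\cE')=\inf_K\sup_{h\in H}\|KP_h-P'_h\|_{\TV},\qquad
\Delta_H(\cE,\cE')=\delta_H(\cE,\cE')\vee\delta_H(\cE',\cE).
\]
We write $\delta_R$ and $\Delta_R$ when $H=\{|h|\le R\}$. Symmetric matrices are compared in the positive semidefinite order, and $\varphi_\Sigma$ is the density of $N(0,\Sigma)$. The constant $C$ may change from line to line but never depends on $n$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Scores and single-copy information}

Let $\rho$ be a faithful state on $\C^d$, $d\ge2$, and put $p=d^2-1$. Fix a basis $B_1,\dots,B_p$ of the traceless Hermitian matrices, and set
\[
B(h)=\sum_ih_iB_i,\qquad \rho_{n,h}=\rho+n^{-1/2}B(h),\qquad h\in\R^p.
\]
The \emph{score} of a nonzero operator $E\ge0$ is the vector $s(E)$ with entries $\Tr(B_iE)/\Tr(\rho E)$. The same formula defines an affine bijection from $\{E=E^\dagger:\Tr\rho E=1\}$ onto $\R^p$. Its inverse $s\mapsto E(s)$ satisfies
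\[
E(0)=I,\qquad \Tr[\rho_{n,h}E(s)]=1+n^{-1/2}h\cdot s.
\]
The set $\mathsf C_\rho=\{s:E(s)\ge0\}$ is compact and convex, with $0$ in its interior.

A centered probability measure $\mu$ on $\mathsf C_\rho$ defines the POVM $E(s)\mu(ds)$. Its Fisher information is $J(\mu)=\int ss^\top\mu(ds)$. Define
\[
\cJ_\rho=\{V:\ 0\le V\le J(\mu)\text{ for some centered }\mu\text{ on }\mathsf C_\rho\}.
\]
This set is compact and convex and contains positive definite matrices. By Carath\'eodory's theorem, finitely supported $\mu$ suffice.

The SLD in direction $h$ is the Hermitian solution $L_h$ of $\rho L_h+L_h\rho=2B(h)$. The quantum Fisher information $F_\rho$ is given by $h^\top F_\rho h=\Tr\rho L_h^2$.

\begin{lemma}[Attainment of the quantum Fisher information]\label{lem:sld}
Every $V\in\cJ_\rho$ satisfies $V\le F_\rho$. Given a subspace $U\subset\R^p$, some $V\in\cJ_\rho$ agrees with $F_\rho$ as a quadratic form on $U$ if and only if the operators $L_h$, $h\in U$, commute. In that case, measurement in a joint eigenbasis attains $F_\rho$ on $U$.
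\end{lemma}

\begin{proof}
Since $h\cdot s=\operatorname{Re}\Tr[\rho L_hE(s)]$, expanding the square gives
\[
h^\top\{F_\rho-J(\mu)\}h=\int\bigl\|E(s)^{1/2}(L_h-h\cdot s)\rho^{1/2}\bigr\|_{\mathrm{HS}}^2\,\mu(ds).
\]
As $\rho$ is invertible, this vanishes exactly when $E(s)L_h=(h\cdot s)E(s)$ almost everywhere. If it vanishes for $h$ and $h'$, then $E(s)[L_h,L_{h'}]=0$, and integration gives $[L_h,L_{h'}]=0$. Conversely, a joint eigenbasis satisfies the equality condition for all $h\in U$.
\end{proof}

\subsection{Classes of measurements}

A POVM on $N$ copies has \emph{product form} if
\begin{equation}\label{eq:product}
M(dx)=E(s_1(x))\otimes\cdots\otimes E(s_N(x))\,P_0(dx),\qquad s_j(x)\in\mathsf C_\rho.
\end{equation}
Any POVM with a density of positive product operators can be normalized in this way, and $P_0$ is then its outcome law under $\rho^{\otimes N}$. A measurement is \emph{separable} if it is a product-form POVM followed by a Markov kernel.

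An \emph{LOCC protocol} has finitely many steps. Each step applies a finite-outcome instrument, chosen according to all earlier outcomes, to one copy and its local memory. Copies may be revisited, the number of steps is unrestricted, and the transcript may be post-processed. Our bounds are uniform over protocols, so they also hold for limits of protocols.

A \emph{sequential} protocol visits each copy once. A \emph{two-stage} protocol applies one fixed POVM to each copy in a first block, possibly empty. It then applies a second POVM, chosen from the results, to each remaining copy. Thus
\[
\text{two-stage}\ \subset\ \text{sequential}\ \subset\ \text{LOCC}\ \subset\ \text{separable}.
\]

\subsection{Quadratic experiments}

Put $\Lambda_h(S,V)=\exp(h\cdot S-\frac12h^\top Vh)$.

\begin{definition}[Quadratic experiment]
A quadratic experiment is a law $Q$ of a random vector $S$ and a bounded random matrix $V\ge0$ such that
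\begin{equation}\label{eq:partition}
\int\Lambda_h\,dQ=1\qquad\text{for all }h.
\end{equation}
We identify $Q$ with the family $Q_h=\Lambda_hQ$. The set of quadratic experiments with $V\in\cJ_\rho$ almost surely is denoted by $\fG_\rho$.
\end{definition}

Equation \eqref{eq:partition} is a partition of unity by Gaussian functions of $h$. If $V=F$ is constant, it forces $S\sim N(0,F)$, and $Q$ is the Gaussian shift $\cG_F=(N(Fh,F))_h$.

\begin{lemma}[Continuity and padding]\label{lem:basic}
Let $Q$ be a quadratic experiment.
\begin{enumerate}
\item[(i)] The Hellinger affinity of $Q_h$ and $Q_{h'}$ is
\[
\int\exp\{-\tfrac18(h-h')^\top V(h-h')\}\,dQ_{(h+h')/2}.
\]
If $V\le cI$, then $\|Q_h-Q_{h'}\|_{\TV}\le\frac12\sqrt c\,|h-h'|$.
\item[(ii)] Let $W\ge V$ be a bounded measurable function of $V$, and let $Z\sim N(0,W-V)$ conditionally on $(S,V)$. The law of $(S+Z,W)$ is a quadratic experiment that dominates $Q$. In particular, $\cG_F$ dominates $Q$ if $V\le F$.
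\end{enumerate}
\end{lemma}

\begin{proof}
The affinity formula follows by expanding $(\Lambda_h\Lambda_{h'})^{1/2}$, and total variation is at most $(1-\text{affinity}^2)^{1/2}$. For (ii), tilt the joint law of $(S,V,Z)$ by $\Lambda_h(S+Z,W)=\Lambda_h(S,V)\Lambda_h(Z,W-V)$. The marginal of $(S,V)$ is then $Q_h$, and $(S+Z,W)$ is sufficient.
\end{proof}

\section{Limit experiments of unentangled measurements}\label{sec:limits}

In this section and in Section~\ref{sec:gap}, $\cE_M$ denotes the experiment indexed by $h$ that is obtained by measuring copies of $\rho_{n,h}$. It is defined on any given ball once $n$ is large.

\subsection{Separable measurements}

For a POVM of the form \eqref{eq:product}, set
\[
S_n=n^{-1/2}\sum_js_j,\qquad V_n=n^{-1}\sum_js_js_j^\top.
\]
The next lemma lets the base point move, as needed in Section~\ref{sec:suff}. It is proved in Appendix~\ref{app:lemmas}.

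\begin{lemma}[Local expansion]\label{lem:laq}
Let $\rho_n\to\rho$ and $N_n/n\to b>0$, and let $M_n$ be product-form POVMs on $N_n$ copies. Take scores and local parameters at $\rho_n$. The laws of $(S_n,V_n)$ under $h=0$ are tight. Every subsequential limit $Q$ is a quadratic experiment with $V\in b\cJ_\rho$, and along that subsequence $\Delta_R(\cE_{M_n},Q)\to0$ for every $R$.
\end{lemma}

\begin{theorem}[Representation theorem for separable measurements]\label{thm:rep}
Let $\rho$ be faithful.
\begin{enumerate}
\item[(i)] For every sequence of separable measurements $M_n$ on $n$ copies, there are a subsequence and $Q\in\fG_\rho$ such that $\delta_R(Q,\cE_{M_n})\to0$ for every $R$.
\item[(ii)] For every $Q\in\fG_\rho$, there are separable measurements $M_n$ on $n$ copies such that $\Delta_R(\cE_{M_n},Q)\to0$ for every $R$.
\end{enumerate}
\end{theorem}

Part (i) follows from Lemma~\ref{lem:laq}. Part (ii) is proved in Appendix~\ref{app:main}. The difficulty is that \eqref{eq:partition} only suggests an approximate normalization near $\rho$, while a POVM must sum exactly to the identity. An approximate solution cannot simply be completed, since the missing effect need not be separable. We use complex exponential tilting to represent the same tensor-power operators through different single-copy POVMs. The cancellations in \eqref{eq:partition} then become exact.

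\begin{corollary}[Asymptotic separable risks]\label{cor:risk}
Fix a bounded set of local parameters and a bounded measurable loss. The optimal Bayes risk for a given prior, over separable measurements on $n$ copies, converges to the minimum over $Q\in\fG_\rho$ of the Bayes risk in $Q$. The same holds for minimax risks.
\end{corollary}

\begin{proof}
Transferring a rule through a kernel increases its risk by at most a constant times the total variation error. Part (ii) bounds the upper limit by the infimum over $\fG_\rho$. Part (i), applied to nearly optimal measurements, gives a $Q$ whose risk is at most the lower limit.
\end{proof}

For a finite action space, the Bayes limit is the value of a linear program: minimize $\int\min_a\int\ell(h,a)\Lambda_h\,\pi(dh)\,dQ$ subject to \eqref{eq:partition} and $V\in\cJ_\rho$.

\subsection{LOCC measurements}

\begin{definition}[Martingale experiment]
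A martingale experiment is the law of $(S_1,V_1)$, where $(S_t)_{0\le t\le1}$ is a continuous martingale with $S_0=0$ and bounded quadratic variation $V_t=\langle S\rangle_t$. The set of martingale experiments with $V_1\in\cJ_\rho$ is denoted by $\fB_\rho$.
\end{definition}

Filtrations are arbitrary, subject to the usual conditions. Since $\Lambda_h(S_t,V_t)$ is a martingale, $\fB_\rho\subset\fG_\rho$.

\begin{prop}[Limits of LOCC protocols]\label{prop:locc}
In Lemma~\ref{lem:laq}, let $\rho_n=\rho$ and let $M_n$ be the transcripts of LOCC protocols. Then every limit $Q$ is a martingale experiment. The set $\fB_\rho$ is convex and weakly compact.
\end{prop}

The proof is in Appendix~\ref{app:lemmas}.

\section{Asymptotic sufficiency}\label{sec:suff}

We return to the global model $\{\rho_\theta^{\otimes n}:\theta\in\Theta\}$.

\begin{assumption}[Regular model]\label{ass}
The set $\Theta\subset\R^k$ is compact and is the closure of its interior. The map $\theta\mapsto\rho_\theta$ is continuously differentiable near $\Theta$ and takes values in the faithful states. It is injective on $\Theta$, with injective derivative at each point.
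\end{assumption}

Define the $p\times k$ matrix $D_\theta$ by $B(D_\theta u)=\sum_iu_i\partial_i\rho_\theta$. Let $L_{\theta,i}$ be the SLD of $\partial_i\rho_\theta$ at $\rho_\theta$, and put $F_\theta=D_\theta^\top F_{\rho_\theta}D_\theta>0$.

\begin{theorem}[Existence criterion]\label{thm:suff}
Suppose Assumption~\ref{ass} holds. Let $\fM_n$ be any class of separable measurements on $n$ copies that contains the two-stage measurements. The following are equivalent.
\begin{enumerate}
\item[(i)] Some sequence $M_n\in\fM_n$ is asymptotically sufficient in the sense of \eqref{eq:AS}.
\item[(ii)] $[L_{\theta,i},L_{\theta,j}]=0$ for all $i,j$ and all $\theta\in\Theta$.
\end{enumerate}
Under \textup{(ii)}, a sequence of two-stage measurements is asymptotically sufficient relative to all separable measurements.
\end{theorem}

\begin{proof}
Assume (i) and fix an interior point $\theta$. By Theorem~\ref{thm:rep}(i), along a subsequence the local experiments of $M_n$ are asymptotically dominated by some $Q\in\fG_{\rho_\theta}$.

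Fix $u\in\R^k$. The measurement of $\sum_iu_iL_{\theta,i}$ on every copy belongs to $\fM_n$. At the points $\theta+tu/\sqrt n$, it converges to a Gaussian shift with information $u^\top F_\theta u$. Randomization cannot decrease the Hellinger affinity. Hence, for $h=tD_\theta u$,
\[
\int e^{-h^\top Vh/8}\,dQ_{h/2}\le e^{-t^2u^\top F_\theta u/8}.
\]
Letting $t\to0$ gives $D_\theta^\top(\E_QV)D_\theta\ge F_\theta$. By convexity $\E_QV\in\cJ_{\rho_\theta}$, so Lemma~\ref{lem:sld} gives (ii) at $\theta$. Continuity extends (ii) to $\Theta$.

Now assume (ii) and fix $\varepsilon\in(0,1)$. Measure $\lceil\varepsilon n\rceil$ copies with a finite informationally complete POVM and form an unbiased linear estimate of the state. Let $\rho_{\tilde\theta}$ be a nearest point of the model. Assumption~\ref{ass} implies $|\theta-\theta'|\le C\|\rho_\theta-\rho_{\theta'}\|$ on $\Theta$, so
\begin{equation}\label{eq:prelim}
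\sup_\theta\Pp_\theta\bigl(|\tilde\theta-\theta|>R/\sqrt n\bigr)\le C/(\varepsilon R^2).
\end{equation}
Let $M_{n,\vartheta}$ measure each remaining copy in a joint eigenbasis of the $L_{\vartheta,i}$. The second stage is $M_{n,\tilde\theta}$.

Put $\Theta_n(\vartheta)=\{\theta\in\Theta:|\theta-\vartheta|\le R/\sqrt n\}$ and $\eta(\varepsilon)=\|N(0,I_k)-N(0,I_k/(1-\varepsilon))\|_{\TV}$. We claim that
\begin{equation}\label{eq:local}
\limsup_n\ \sup_{\vartheta\in\Theta}\ \sup_{N\text{ separable}}\ \delta_{\Theta_n(\vartheta)}(\cE_{M_{n,\vartheta}},\cE_N)\le\eta(\varepsilon),
\end{equation}
where $N$ acts on all $n$ copies.

By compactness it suffices to consider sequences $\vartheta_n\to\vartheta$ and $N_n$, passing to subsequences as needed. With $u=\sqrt n(\theta-\vartheta_n)$, the local parameter at $\rho_{\vartheta_n}$ is $h=D_\vartheta u+o(1)$, uniformly on $\Theta_n(\vartheta_n)$. By Lemma~\ref{lem:laq}, $\cE_{N_n}$ is asymptotically dominated by a quadratic experiment in $u$ with information $D_\vartheta^\top VD_\vartheta\le F_\vartheta$. By Lemma~\ref{lem:basic}, it is therefore asymptotically dominated by $\cG_{F_\vartheta}$.

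On the other hand, Lemmas~\ref{lem:sld} and~\ref{lem:laq} and the central limit theorem show that $\cE_{M_{n,\vartheta_n}}$ converges to $\cG_{(1-\varepsilon)F_\vartheta}$. Written as location families, these two Gaussian shifts are at distance $\eta(\varepsilon)$ for every $u$. This proves \eqref{eq:local}.

To simulate $N$, apply to the second-stage outcome a nearly optimal kernel in \eqref{eq:local} for $\vartheta=\tilde\theta$. The estimator takes finitely many values and is independent of the second block. The error is thus at most $\eta(\varepsilon)+C/(\varepsilon R^2)+o(1)$, uniformly in $\theta$ and $N$. Let $R\to\infty$, and then choose $\varepsilon=\varepsilon_n\to0$ sufficiently slowly.
\end{proof}

\begin{remark}
Condition (ii) always holds for $k=1$, for instance when a mixed qubit state is rotated through an unknown angle in $[0,\pi/2]$. It always fails for $k\ge d$, because $I,L_{\theta,1},\dots,L_{\theta,k}$ are linearly independent, and commuting Hermitian matrices span a space of dimension at most $d$.
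\end{remark}

\section{Separable measurements versus LOCC}\label{sec:gap}

Under the condition of Theorem~\ref{thm:suff}, the four classes are asymptotically equivalent. For the full state space they are not. Both theorems of this section are proved in Appendix~\ref{app:main}.

\subsection{A gap at every faithful state}

\begin{theorem}[First-order gap]\label{thm:gap}
Let $d\ge2$ and let $\rho$ be faithful. There are a finite set $H\subset\R^p$, a finite action space, a loss with values in $[0,1]$, and $b>1$ with the following property. For the uniform prior on $H$, let $r_n^{\mathrm{sep}}$ be the optimal Bayes risk of separable measurements on $n$ copies of $\rho_{n,h}$. Let $r_n^{\mathrm{locc}}$ be the optimal Bayes risk of LOCC protocols on $\lfloor bn\rfloor$ copies. Then
\[
\lim_nr_n^{\mathrm{sep}}<\liminf_nr_n^{\mathrm{locc}}.
\]
\end{theorem}

The separable measurement uses one of two incomparable information matrices, according to the sign of a product of two coordinates of the resulting estimate. A martingale has to give up one of the two matrices before that sign is determined.

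\subsection{A polynomial gap in sample size}

\begin{theorem}[Polynomial gap]\label{thm:poly}
Let $d=16^r$ with $r$ sufficiently large, and let $\rho=I/d$. There are disjoint finite sets $H_0,H_1\subset\R^p$ and an integer $b$ such that the following holds for all large $n$, in testing $h\in H_0$ against $h\in H_1$.
\begin{enumerate}
\item[(i)] A separable test on $bn$ copies of $\rho_{n,h}$ has error at most $1/10$ for every $h\in H_0\cup H_1$.
\item[(ii)] Every LOCC test on at most $d^{1/50}bn$ copies has error greater than $3/10$ for some $h\in H_0\cup H_1$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:upper}
At $\rho=I/d$, the uniform rank-one POVM has information $F_\rho/(d+1)$. Applied to $(d+1)n$ copies, it converges to $\cG_{F_\rho}$, which dominates all of $\fG_\rho$. So a factor $d+1$ always suffices at this state, and the gap cannot be more than polynomial in $d$.
\end{remark}

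\section{Discussion}\label{sec:disc}

For faithful states, single-copy Fisher information is the only asymptotic constraint on a separable measurement. An LOCC protocol is subject to the further constraint that information accumulates along a martingale. The second constraint costs nothing in the known results on quadratic risk, but it changes the first-order risk in other decision problems.

Several questions remain. Proposition~\ref{prop:locc} gives a necessary condition for LOCC limits, and we do not claim that it is sufficient. Theorem~\ref{thm:gap} uses the full local model, and we do not know whether a gap occurs in every submodel with noncommuting SLDs. The best exponent in Theorem~\ref{thm:poly} lies between $1/50$ and $1$. Finally, scores are unbounded at rank-deficient states, so Lemma~\ref{lem:laq} does not apply there.

\appendix

\section{Proofs of the main theorems}\label{app:main}

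\subsection{Proof of Theorem~\ref{thm:rep}(ii)}

Call an experiment $\cE$ \emph{attainable} if there are separable $M_n$ on $n$ copies with $\delta_R(\cE_{M_n},\cE)\to0$ for every $R$. Randomizations of attainable experiments are attainable. By a diagonal argument, so are their limits in all the distances $\Delta_R$. It suffices to show that $Q$ is attainable, since the kernels can then be absorbed into $M_n$.

\medskip\noindent\textbf{Step 1: finitely many information matrices.}
Fix $t\in(0,1)$. The experiment $(Q_{th})_h$ is quadratic, with variables $(tS,t^2V)$. It converges to $Q$ as $t\uparrow1$ by Lemma~\ref{lem:basic}(i), so it suffices to attain it.

Let $\mu_0$ be finitely supported and centered, with $J(\mu_0)>0$. If $V\le J(\mu)$, then $tV<J(t\mu+(1-t)\mu_0)$, and this is an open condition on $V$. By compactness of $\cJ_\rho$, there are finitely supported centered measures $\mu_1,\dots,\mu_q$ and a Borel map $V\mapsto\alpha(V)$ with
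\[
tV\le J_{\alpha(V)},\qquad J_\alpha:=J(\mu_\alpha)>0.
\]
We may take the $J_\alpha$ distinct. Put $\Sigma_\alpha=J_\alpha^{-1}$.

Pad $(tS,t^2V)$ to information $tJ_{\alpha(V)}$ by Lemma~\ref{lem:basic}(ii). Write the padded observation as $(tJ_\alpha m',tJ_\alpha)$. Its likelihood ratio is $\varphi_{\Sigma_\alpha/t}(m'-h)/\varphi_{\Sigma_\alpha/t}(m')$. The law of $(\alpha,m')$ therefore has the form $\varphi_{\Sigma_\alpha/t}(m'-h)\,\nu_\alpha(dm')$, for positive measures $\nu_\alpha$ with
\[
\sum_\alpha\varphi_{\Sigma_\alpha/t}*\nu_\alpha\equiv1.
\]
In particular, the $\nu_\alpha$ have uniformly bounded mass on unit balls. The functions $f_\alpha=\varphi_{(1/t-1)\Sigma_\alpha}*\nu_\alpha\ge0$ are thus bounded and Lipschitz, and
\begin{equation}\label{eq:finite}
\sum_\alpha\varphi_{\Sigma_\alpha}*f_\alpha\equiv1.
\end{equation}

Let $\cE_f$ be the experiment in which $(\alpha,m)$ has density $f_\alpha(m)\varphi_{\Sigma_\alpha}(m-h)$. Under the joint law
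\[
\nu_\alpha(dm')\,\varphi_{(1/t-1)\Sigma_\alpha}(m-m')\,\varphi_{\Sigma_\alpha}(m-h)\,dm,
\]
the conditional law of $m'$ given $(\alpha,m)$ does not depend on $h$. The two marginals are $\cE_f$ and the padded experiment. Hence $\cE_f$ dominates $(Q_{th})_h$, and it suffices to attain $\cE_f$.

\medskip\noindent\textbf{Step 2: band-limited weights.}
We show that we may assume
\begin{equation}\label{eq:band}
f_\alpha(m)=\frac1q+\int\hat g_\alpha(\xi)e^{\ii\xi\cdot m}\,d\xi,\qquad \hat g_\alpha\in C_c^\infty(\R^p),\qquad \inf f_\alpha>0.
\end{equation}

Choose a Schwartz probability density $\kappa$ with compactly supported Fourier transform and with its maximum at $0$. Put $\kappa_a=a^{-p}\kappa(\cdot/a)$, $\chi=\kappa/\kappa(0)$, and
\[
u_\alpha=\kappa_a*f_\alpha-1/q,\qquad v_\alpha=\chi(\cdot/L)\,u_\alpha,\qquad e=\sum_\alpha\varphi_{\Sigma_\alpha}*v_\alpha.
\]
For fixed $a$, the $v_\alpha$ are Schwartz functions with $v_\alpha\ge-1/q$. Their Fourier transforms are supported in one ball for all $L\ge1$. By \eqref{eq:finite}, $\sum_\alpha\varphi_{\Sigma_\alpha}*u_\alpha=0$, so
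\[
|e(h)|=\Bigl|\sum_\alpha\int\varphi_{\Sigma_\alpha}(m-h)u_\alpha(m)\{\chi(m/L)-\chi(h/L)\}\,dm\Bigr|\le C/L.
\]
Choose a real Schwartz function $w$ such that $\varphi_{\Sigma_1}*w$ has Fourier multiplier one on that ball. Define
\[
g_1=(1-\varepsilon)(v_1-w*e),\qquad g_\alpha=(1-\varepsilon)v_\alpha\quad(\alpha>1).
\]
Then $\sum_\alpha\varphi_{\Sigma_\alpha}*g_\alpha=0$ exactly, and $1/q+g_\alpha\ge\varepsilon/q-C\|w\|_1/L$, which is positive for large $L$.

The weights $1/q+g_\alpha$ thus satisfy \eqref{eq:finite} and \eqref{eq:band}. Letting $L\to\infty$ and then $a,\varepsilon\to0$, they converge boundedly and pointwise to $f_\alpha$. The corresponding densities converge in $L^1$, uniformly for $|h|\le R$. We may therefore assume \eqref{eq:band}. Equation \eqref{eq:finite} then reads
\begin{equation}\label{eq:cancel}
\sum_\alpha\hat g_\alpha(\xi)\,e^{-\xi^\top\Sigma_\alpha\xi/2}=0.
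\end{equation}

\medskip\noindent\textbf{Step 3: an exact separable POVM.}
Extend $s\mapsto E(s)$ affinely to $\C^p$, and put $z_\alpha(\zeta)=\int e^{\zeta\cdot s}\mu_\alpha(ds)$. For small $\zeta\in\C^p$,
\[
\frac1{z_\alpha(\zeta)}\int e^{\zeta\cdot s}E(s)\,\mu_\alpha(ds)=E\bigl(\nabla\log z_\alpha(\zeta)\bigr).
\]
The map $\nabla\log z_\alpha$ vanishes at $0$ and has derivative $J_\alpha$ there. It has a holomorphic local inverse
\[
\zeta_\alpha(y)=\Sigma_\alpha y+\psi_\alpha(y)+O(|y|^3),
\]
with $\psi_\alpha$ homogeneous quadratic.

Let $\xi$ range over a compact set containing the supports of the $\hat g_\alpha$, and let $n$ be large. For $\mathbf s=(s_1,\dots,s_n)$, define
\[
T_{\alpha,n}(\xi,\mathbf s)=z_\alpha(\zeta)^{-n}\exp\Bigl(\zeta\cdot\sum_js_j\Bigr),\qquad \zeta=\zeta_\alpha(\ii\xi/\sqrt n).
\]
Taking tensor powers gives
\begin{equation}\label{eq:tilt}
\int T_{\alpha,n}(\xi,\mathbf s)\bigotimes_jE(s_j)\ \mu_\alpha^{\otimes n}(d\mathbf s)=E(\ii\xi/\sqrt n)^{\otimes n}.
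\end{equation}
The right side does not depend on $\alpha$. Set
\begin{align*}
f_{\alpha,n}(\mathbf s)&=\frac1q+\operatorname{Re}\int\hat g_\alpha(\xi)\,e^{-\xi^\top\Sigma_\alpha\xi/2}\,T_{\alpha,n}(\xi,\mathbf s)\,d\xi,\\
M_n(\alpha,d\mathbf s)&=f_{\alpha,n}(\mathbf s)\bigotimes_jE(s_j)\ \mu_\alpha^{\otimes n}(d\mathbf s).
\end{align*}
By \eqref{eq:cancel} and \eqref{eq:tilt}, these finitely many Hermitian operators sum exactly to $I$.

It remains to check positivity, for all outcomes including atypical ones. Put $\bar s=n^{-1}\sum_js_j$ and $m=\sqrt n\,\Sigma_\alpha\bar s$. Since $\bar s$ is bounded, Taylor expansion gives, uniformly in $\xi$ and $\mathbf s$,
\[
e^{-\xi^\top\Sigma_\alpha\xi/2}\,T_{\alpha,n}(\xi,\mathbf s)=\exp\{\ii\xi\cdot m-\psi_\alpha(\xi)\cdot\bar s\}+O(n^{-1/2}).
\]
The function $\xi\mapsto\hat g_\alpha(\xi)(e^{-\psi_\alpha(\xi)\cdot\bar s}-1)$ has compact support and $C^1$ norm $O(|\bar s|)$. If $\bar s\ne0$, one integration by parts bounds its integral against $e^{\ii\xi\cdot m}$ by $C|\bar s|/|m|\le C/\sqrt n$. If $\bar s=0$, the function vanishes. Consequently
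\[
\sup_{\mathbf s}|f_{\alpha,n}(\mathbf s)-f_\alpha(m)|=O(n^{-1/2}).
\]
Since $\inf f_\alpha>0$, $M_n$ is a product-form POVM for large $n$.

Its outcome law under $h=0$ is $f_{\alpha,n}\mu_\alpha^{\otimes n}$. By the central limit theorem and the law of large numbers, $(S_n,V_n)$ converges in law to $(J_\alpha m,J_\alpha)$, where $(\alpha,m)$ has density $f_\alpha(m)\varphi_{\Sigma_\alpha}(m)$. This quadratic experiment is $\cE_f$, and Lemma~\ref{lem:laq} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

\noindent\textbf{Step 1: a Gaussian partition of unity.}
Every element of the compact set $\cJ_\rho$ lies below a maximal element. Suppose only one maximal element $V_*$ were positive definite. It would dominate every positive definite element, and hence all of $\cJ_\rho$ by density. Lemma~\ref{lem:sld}, applied to lines, would give $V_*=F_\rho$, and so all SLDs would commute. This is impossible, since together with $I$ they span the Hermitian matrices.

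We may thus choose distinct positive definite maximal elements $V_-$ and $V_+$. They are incomparable. With $\Sigma_\pm=V_\pm^{-1}$, the matrix $\Sigma_+-\Sigma_-$ is therefore indefinite, and there is a $2\times p$ matrix $T$ of rank two with
\begin{equation}\label{eq:hyp}
T(\Sigma_+-\Sigma_-)T^\top=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation}
Put
\[
A=\{m:(Tm)_1(Tm)_2>0\},\qquad \Sigma_t=(1-t)\Sigma_-+t\Sigma_+,\qquad C_t=T\Sigma_tT^\top.
\]
Then $\partial_t\varphi_{C_t}=\partial_1\partial_2\varphi_{C_t}$, which is Plackett's identity \cite{P}. Integrating over the two quadrants and over $t$ gives
\begin{equation}\label{eq:xor}
N(h,\Sigma_-)(A)+N(h,\Sigma_+)(A^c)+2\int_0^1\varphi_{C_t}(Th)\,dt=1.
\end{equation}
Here $\varphi_{C_t}(Th)=\varphi_{C_t}(0)\Lambda_h(0,W_t)$, where
\[
W_t=T^\top C_t^{-1}T\le\Sigma_t^{-1}\le(1-t)V_-+tV_+.
\]
So $W_t\in\cJ_\rho$, and \eqref{eq:xor} says that the following law of $(S,V)$ belongs to $\fG_\rho$:
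\begin{align*}
Q^*={}&1_A(\Sigma_-S)\,N(0,V_-)\otimes\delta_{V_-}+1_{A^c}(\Sigma_+S)\,N(0,V_+)\otimes\delta_{V_+}\\
&+2\int_0^1\varphi_{C_t}(0)\,\delta_{(0,W_t)}\,dt.
\end{align*}

\medskip\noindent\textbf{Step 2: approximate domination forces agreement at $V_\pm$.}
Suppose that $\inf_{Q\in\fB_\rho}\delta_H(Q,Q^*)=0$ for every finite $H$. Choose finite sets increasing to $\mathbb Q^p$, with corresponding experiments in $\fB_\rho$ and kernels whose errors tend to zero. The joint laws of input and output under $h=0$ are tight. For each $h$, the input likelihood ratios are bounded in $L^2$.

A weak limit therefore couples $(S',V')\sim Q'$ with $(S,V)\sim Q^*$, where $Q'\in\fB_\rho$ by Proposition~\ref{prop:locc}. Testing against bounded continuous functions of $(S,V)$ shows that, almost surely,
\[
\E[\Lambda_h(S',V')\mid S,V]=\Lambda_h(S,V)\qquad\text{for all }h\in\mathbb Q^p.
\]
Take $h=ju$ with $u$ rational and let $j\to\infty$. If $u^\top V'u<u^\top Vu$ had positive conditional probability, the left side would outgrow the right. Hence $V'\ge V$ almost surely.

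On $\{V=V_\pm\}$, maximality gives $V'=V$. There $\E[e^{\pm h\cdot(S'-S)}\mid S,V]=1$ for rational $h$, which forces $S'=S$. If $(S_t,V_t)$ is a martingale realization of $Q'$, we conclude that
\begin{equation}\label{eq:mass}
\begin{aligned}
\Pp(V_1=V_-,\ \Sigma_-S_1\in A)&\ge N(0,\Sigma_-)(A),\\
\Pp(V_1=V_+,\ \Sigma_+S_1\in A^c)&\ge N(0,\Sigma_+)(A^c).
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: no martingale satisfies \eqref{eq:mass}.}
Let $G$ be a standard normal vector independent of $\cF_1$, and define
\[
\tau_\pm=\inf\{t:V_t\not\le V_\pm\}\wedge1,\qquad Z_\pm=S_{\tau_\pm}+(V_\pm-V_{\tau_\pm})^{1/2}G.
\]
By optional stopping, $\E e^{h\cdot Z_\pm}=e^{h^\top V_\pm h/2}$. Thus $Z_\pm\sim N(0,V_\pm)$. Also $Z_\pm=S_1$ on $\{V_1=V_\pm\}$. So \eqref{eq:mass} implies, almost surely,
\begin{equation}\label{eq:avoid}
\Sigma_-Z_-\notin A\ \text{ on }\{V_1\ne V_-\},\qquad \Sigma_+Z_+\in A\ \text{ on }\{V_1\ne V_+\}.
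\end{equation}

Consider the event $\Omega_-=\{\tau_-\le\tau_+\}$. On it, $W:=V_{\tau_-}\le V_+$. It follows that $V_1\ne V_-$ there, since otherwise $\tau_-=1$ and $V_-\le V_+$. Conditionally on $\cF_1$, the vector $Y=T\Sigma_-Z_-$ is Gaussian with covariance
\[
T\Sigma_-(V_--W)\Sigma_-T^\top.
\]
This matrix is nonzero on $\Omega_-$. Otherwise, for each $u$ in the range of $T^\top$, the vector $v=\Sigma_-u$ would satisfy $Wv=V_-v=u$. Using $W\le V_+$, we would get
\[
u^\top\Sigma_+u=v^\top W\Sigma_+Wv\le v^\top Wv=u^\top\Sigma_-u,
\]
contrary to \eqref{eq:hyp}.

On $\Omega_-$, the conditional law of $Y$ is therefore a nondegenerate Gaussian on a line or on the plane. By \eqref{eq:avoid}, it avoids the open set $\{y_1y_2>0\}$. Every line that misses the origin meets this set, so the support is a line through the origin. Hence $\varepsilon^{-1}\Pp(|Y|\le\varepsilon\mid\cF_1)$ has a positive limit on $\Omega_-$ as $\varepsilon\to0$.

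Unconditionally, $Y\sim N(0,C_0)$ has a bounded density in the plane, so $\Pp(|Y|\le\varepsilon)=O(\varepsilon^2)$. Fatou's lemma gives $\Pp(\Omega_-)=0$. The same argument with the signs exchanged, using the set $\{y_1y_2<0\}$, gives $\Pp(\tau_+\le\tau_-)=0$. This is a contradiction.

\medskip\noindent\textbf{Step 4: a decision problem.}
There are thus a finite $H$ and $\varepsilon>0$ with $\delta_H(Q,Q^*)\ge2\varepsilon$ for all $Q\in\fB_\rho$. Quantize the observation in $Q^*$ to obtain an experiment $P$ on a finite set $\mathsf A$ with $\delta_H(P,Q^*)\le\varepsilon$. Then $\delta_H(Q,P)\ge\varepsilon$ for all $Q\in\fB_\rho$.

The families $(KQ_h)_{h\in H}$ of laws on $\mathsf A$, with $Q\in\fB_\rho$ and $K$ a kernel, form a convex set. Indeed, one can mix two experiments by an initial coin toss, and $(S_1,V_1)$ remains sufficient. A hyperplane strictly separates $P$ from this set. After affine normalization, it defines a loss $\ell:H\times\mathsf A\to[0,1]$ for which the Bayes risk in $Q^*$ is below the infimum of the Bayes risks in $\fB_\rho$.

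By Corollary~\ref{cor:risk}, $\lim r_n^{\mathrm{sep}}$ is at most the Bayes risk in $Q^*$. By Proposition~\ref{prop:locc}, LOCC limits on $\lfloor bn\rfloor$ copies are randomizations of experiments $(Q_{\sqrt b\,h})_h$ with $Q\in\fB_\rho$. By Lemma~\ref{lem:basic}(i), the strict inequality persists for $b>1$ close enough to $1$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Put $k=4^r$, so that $d=k^2$. Let $\mathsf R(f)$ be the least worst-case number of queries with which a randomized decision tree computes $f$, with error at most $1/3$ on every input. We use \cite[Theorem~1]{KRS}. It provides $f:\{0,1\}^k\to\{0,1\}$ with $\mathsf R(f)\ge c_0(16/5)^r$, for an absolute constant $c_0>0$. It also provides a partition of $\{0,1\}^k$ into subcubes on which $f$ is constant, each fixing at most $3^r$ coordinates. By the minimax theorem, there is a law $\lambda$ on $\{0,1\}^k$ under which every algorithm with fewer than $\mathsf R(f)$ queries has error greater than $1/3$.

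We encode each bit in a periodic function of one parameter. Choose $\omega$ with $\omega^2=O(\log k)$ and
\[
\eta:=2\sum_{l\ge1}e^{-\pi^2l^2\omega^2}\le\frac1{200k(k+1)}.
\]
For $j\in\{0,1\}$, let
\[
I_j=\{y\in\R:\operatorname{dist}(\omega y,\ j/2+\mathbb Z)\le1/8\},\qquad w_j=4\cdot1_{I_j}.
\]
The sets $I_0$ and $I_1$ are at distance $1/(4\omega)$. Let $\gamma$ be the standard Gaussian measure on $\R^k$. For $x\in\{0,1\}^k$, let $\pi_x$ be the probability measure proportional to $\prod_iw_{x_i}(h_i)\,\gamma(dh)$.

The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Simulation by queries]\label{lem:lift}
Let $Q$ be a martingale experiment on $\R^k$ with $\Tr V_1\le\tau$. There is a randomized algorithm that queries at most $\tau$ bits of $x$ and, for every $x$, samples from $\int Q_h\,\pi_x(dh)$ with total variation error at most $1/100$.
\end{lemma}

\begin{lemma}[Incompatible observables]\label{lem:gamma}
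There are traceless Hermitian unitaries $\Gamma_1,\dots,\Gamma_k$ on $\C^d$ with $\Tr\Gamma_i\Gamma_j=d\,\delta_{ij}$ and $\|\sum_iu_i\Gamma_i\|\le\sqrt{80}\,|u|$ for all $u\in\R^k$.
\end{lemma}

Take $B_i=\Gamma_i/d$ for $i\le k$, and restrict $h$ to these $k$ coordinates. Replace each $\pi_x$ by a finitely supported measure $\pi'_x$ on $\prod_iI_{x_i}$, within Wasserstein-$1$ distance $1/(100\sqrt{\mathsf R(f)})$ of $\pi_x$. Let $H_j$ be the union of the supports of the $\pi'_x$ with $f(x)=j$. Finally, put
\[
\beta=\lceil128\,\omega^2\log(20\cdot3^r)\rceil=O(r^2),\qquad b=3^r\beta.
\]

\medskip\noindent\textbf{Upper bound.}
Measure $\Gamma_i$ on $\beta n$ copies. The outcomes are $\pm1$ with mean $h_i/\sqrt n$. Output the index of whichever of $I_0,I_1$ is nearer to $\sqrt n$ times their average. Let $E_{i,0}$ and $E_{i,1}$ be the resulting separable effects. If $h_i\in I_{x_i}$, Hoeffding's inequality shows that the output differs from $x_i$ with probability at most
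\[
2e^{-\beta/(128\omega^2)}\le3^{-r}/10.
\]

Consider a subcube $\mathsf S$ of the partition, which fixes $x_i=c_i$ for $i\in A_{\mathsf S}$. Place the effects $E_{i,c_i}$, $i\in A_{\mathsf S}$, on disjoint blocks of the $bn$ copies, and put the identity elsewhere. Average over all permutations of the copies to obtain a separable effect $M_{\mathsf S}$. For every state $\sigma$,
\[
\Tr(\sigma^{\otimes bn}M_{\mathsf S})=\prod_{i\in A_{\mathsf S}}\Tr(\sigma^{\otimes\beta n}E_{i,c_i}).
\]
This is the probability that a string of independent bits, with laws not depending on $\mathsf S$, falls in $\mathsf S$. Summing over the partition gives $1$. Since tensor powers of states span the permutation-invariant operators, $\sum_{\mathsf S}M_{\mathsf S}=I$.

For $h\in\prod_iI_{x_i}$, this POVM returns the subcube containing $x$ with probability at least $9/10$. Reporting the value of $f$ on the returned subcube proves (i).

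\medskip\noindent\textbf{Lower bound.}
Since $d^{1/50}=16^{r/50}$ and $16^{1/50}<16/15$, for large $r$ we have
\[
\tau:=80\,d^{1/50}b<c_0(16/5)^r\le\mathsf R(f).
\]
By Lemma~\ref{lem:gamma}, the first $k$ coordinates of any score have squared norm at most $80$.

Suppose (ii) failed for infinitely many $n$. By Lemma~\ref{lem:laq} and Proposition~\ref{prop:locc}, there would be a martingale experiment on $\R^k$ with $\Tr V_1\le\tau$, and a test in it with error at most $3/10$ on $H_0\cup H_1$. By Lemma~\ref{lem:basic}(i), replacing $\pi'_x$ by $\pi_x$ changes the law of the observation by at most $1/100$. Lemma~\ref{lem:lift} would then give an algorithm with fewer than $\mathsf R(f)$ queries and error at most $3/10+2/100<1/3$ under $\lambda$. This contradiction proves (ii). \qed

\section{Proofs of the technical lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:laq}]
The scores are uniformly bounded. The likelihood ratio therefore satisfies
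\[
\ell_{n,h}=\prod_j(1+n^{-1/2}h\cdot s_j)=\Lambda_h(S_n,V_n)\,e^{O(n^{-1/2})},
\]
uniformly over outcomes and over $|h|\le R$. Since $\E_0\ell_{n,h}=1$ and $V_n$ is bounded, $\sup_n\E_0e^{h\cdot S_n}<\infty$ for every $h$. This gives tightness and uniform integrability, so each limit satisfies \eqref{eq:partition}.

The empirical measure of the $s_j$ has mean $\sqrt n\,S_n/N_n$, which tends to zero in probability. It is supported on $\mathsf C_{\rho_n}$, which converges to $\mathsf C_\rho$ in Hausdorff distance. Project it onto $\mathsf C_\rho$. Because $0$ is an interior point, mixing in an atom of vanishing mass then makes it centered. Hence $\operatorname{dist}(V_n,b\cJ_\rho)\to0$ in probability, and $V\in b\cJ_\rho$ under $Q$.

Along the subsequence, couple the outcome of $M_n$ with $(S,V)\sim Q$ so that $(S_n,V_n)\to(S,V)$ in probability. If $h_n\to h$, Scheff\'e's lemma gives $\E|\ell_{n,h_n}-\Lambda_{h_n}(S,V)|\to0$. Tilting the coupling by either likelihood ratio shows that its two conditional kernels satisfy
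\[
\Delta_R(\cE_{M_n},Q)\le\tfrac12\sup_{|h|\le R}\E|\ell_{n,h}-\Lambda_h(S,V)|\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:locc}]
Let the protocol have $T=T_n$ steps. The effect of its first $t$ outcomes is a product $\bigotimes_jA_j(t)$. At the next step only one factor changes, and its possible new values sum to $A_j(t)$. Under $h=0$, the conditional probability of an outcome is $\Tr\rho A_j(t+1)/\Tr\rho A_j(t)$. So each $s_j(t)=s(A_j(t))$ is a bounded martingale started at $0$.

Put $X(t)=n^{-1/2}\sum_js_j(t)$, and let $W(t)$ be the sum of the matrices $\Delta X\,\Delta X^\top$ up to time $t$. The increments of $X$ are $O(n^{-1/2})$, and $X(T)=S_n$. As only one score changes at a time, $V_n-W(T)$ is a sum of martingale differences $n^{-1}(s_j\Delta s_j^\top+\Delta s_js_j^\top)$. Consequently
\[
\E\|V_n-W(T)\|^2\le Cn^{-2}\sum_j\E|s_j(T)|^2\le C/n.
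\]

Choose a constant $c$ with $\Tr V_n\le c-1$ for all $n$ and all outcomes. For $0\le u\le1$, set
\[
t(u)=\min\{t:\Tr W(t)>cu\}\wedge T,\qquad \tilde X(u)=X(t(u)),\qquad \tilde W(u)=W(t(u)).
\]
Then $t(1)=T$ with probability tending to one. Both $\tilde X$ and $\tilde X\tilde X^\top-\tilde W$ are martingales. The initial value and the jumps of $\tilde X$ are $O(n^{-1/2})$, and
\[
\Tr\{\tilde W(v)-\tilde W(u)\}\le c(v-u)+C/n\qquad(u\le v).
\]
Aldous's criterion \cite[Chapter~VI]{JS} gives tightness of $(\tilde X,\tilde W)$, with continuous limit points. Burkholder's inequality bounds the fourth moments of $\tilde X$, so both martingale properties pass to the limit. A limit point is therefore a continuous martingale together with its quadratic variation, and its terminal law is $Q$.

The same time change and tightness argument, applied to a sequence of continuous martingales with $V_1\in\cJ_\rho$, proves that $\fB_\rho$ is compact. Convexity follows by an initial coin toss.
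\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
The function $w_j$ has period $1/\omega$, mean one, and Fourier coefficients of modulus at most one. Hence
\begin{equation}\label{eq:smooth}
|\E w_j(Y)-1|\le\eta\qquad\text{for every Gaussian $Y$ of variance at least $1/2$.}
\end{equation}
For $A\subset[k]$, define the positive martingale
\[
Z^A_t=\int\prod_{i\in A}w_{x_i}(h_i)\,\Lambda_h(S_t,V_t)\,\gamma(dh).
\]
It depends on $x$ only through the bits in $A$. The law to be sampled has density $Z_1^{[k]}/Z_0^{[k]}$ with respect to $Q$.

With the other coordinates fixed, $\Lambda_h(S_t,V_t)\gamma(dh)$ is proportional to a Gaussian law in $h_i$, with variance $1/(1+(V_t)_{ii})$. Integrating over $h_i$ first and using \eqref{eq:smooth} gives
\begin{equation}\label{eq:ratio}
1-\eta\le Z_t^{A\cup\{i\}}/Z_t^A\le1+\eta\qquad\text{if }i\notin A\text{ and }(V_t)_{ii}\le1.
\end{equation}

Starting from $\sigma_0=0$, define
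\[
A_l=\{i:(V_{\sigma_l})_{ii}\ge1\},\qquad
\sigma_{l+1}=\inf\{t\ge\sigma_l:(V_t)_{ii}\ge1\text{ for some }i\notin A_l\}\wedge1.
\]
The sets $A_l$ increase and have size at most $\tau$, and $\sigma_{k+1}=1$. By continuity, $(V_t)_{ii}\le1$ for $i\notin A_l$ and $t\le\sigma_{l+1}$.

Put $Y_l=(S_{\sigma_l},V_{\sigma_l})$ and $D_l=Z^{A_l}_{\sigma_{l+1}}/Z^{A_l}_{\sigma_l}$. The variable $D_l$ is a function of $Y_l$, $Y_{l+1}$ and the bits in $A_l$. By optional stopping, it has conditional mean one given $Y_0,\dots,Y_l$.

The algorithm generates $Y_1,\dots,Y_{k+1}$ in turn. Given $Y_0,\dots,Y_l$, it queries the bits in $A_l$. It then draws $Y_{l+1}$ from the conditional law under $h=0$, reweighted by $D_l$. It makes at most $\tau$ distinct queries, and the path it generates has density $\prod_lD_l$.

Apply \eqref{eq:ratio} to the coordinates outside $A_l$, at both times $\sigma_l$ and $\sigma_{l+1}$. This gives
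\[
\prod_{l=0}^kD_l\ \ge\ \Bigl(\frac{1-\eta}{1+\eta}\Bigr)^{k(k+1)}\prod_{l=0}^k\frac{Z^{[k]}_{\sigma_{l+1}}}{Z^{[k]}_{\sigma_l}}\ \ge\ \frac{99}{100}\,\frac{Z_1^{[k]}}{Z_0^{[k]}}.
\]
Both $\prod_lD_l$ and $Z_1^{[k]}/Z_0^{[k]}$ are probability densities. The output $Y_{k+1}$ thus has the required accuracy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Let $G_1,\dots,G_k$ be independent Haar conjugates of a traceless Hermitian unitary on $\C^k$. For a fixed unit vector $v$, the variables $X_i=\langle v|G_i|v\rangle$ are independent, and $(1+X_i)/2$ has the law $\operatorname{Beta}(k/2,k/2)$. Therefore
\[
\E X_i^{2m}=\frac{(2m-1)!!}{(k+1)(k+3)\cdots(k+2m-1)}\le\frac{(2m-1)!!}{k^m},
\]
and so $\E e^{kX_i^2/4}\le\sqrt2$. It follows that $\Pp(\sum_iX_i^2>20)\le2^{k/2}e^{-5k}$.

The unit sphere of $\C^k$ has a $1/4$-net with at most $9^{2k}$ points, and $9^2\sqrt2\,e^{-5}<1$. Some realization therefore satisfies $\sum_iX_i^2\le20$ throughout the net. The norm of a Hermitian matrix is at most twice the maximum modulus of its quadratic form on the net. So $\|\sum_iu_iG_i\|\le2\sqrt{20}\,|u|$ for all $u$.

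Let $R_i$ be the diagonal matrix formed from the $i$th row of a $k\times k$ Hadamard matrix, and put $\Gamma_i=G_i\otimes R_i$. These operators are traceless Hermitian unitaries, and they are orthogonal because the $R_i$ are. Each diagonal block of $\sum_iu_i\Gamma_i$ has the form $\sum_i\pm u_iG_i$, so the norm bound is preserved.
\end{proof}

\end{document}
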